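# Fast Retraining via Hierarchical Drafting and Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Training sets change, and a model fitted to one must be kept accurate as examples arrive and leave. For general convex losses the standard remedy is periodic retraining, and the optimal number of gradient queries per update has been unknown. We introduce Hierarchical Drafting and Verification (HDV), which stacks linear models of the empirical risk so that the expensive ones are rarely recomputed. HDV maintains an $\varepsilon$-minimizer of an average of $n$ convex losses in $\mathbb R^d$, against an adaptive adversary, at amortized cost $\tilde O(1+\lambda/(n\varepsilon^2))$. Here $\lambda=1$ for smooth losses and $\lambda=\min\{\sqrt d,1/\varepsilon\}$ for Lipschitz losses. In at least logarithmic dimension, we prove matching lower bounds for all randomized algorithms with polynomial preprocessing. They cover every $\varepsilon\ge 1/n$ in the smooth case and a range containing every $\varepsilon\ge1/\sqrt n$ in the Lipschitz case. HDV also minimizes a fixed nonsmooth finite sum with $\tilde O(n+\sqrt d/\varepsilon)$ subgradient queries.

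## Introduction

The complexity of empirical risk minimization is usually studied on a fixed dataset. In practice, examples are added, corrected and withdrawn, and the learner needs a near-minimizer of the current risk at all times.

Periodic retraining gives a simple solution. One update moves an average of $n$ Lipschitz losses by $O(1/n)$, so an $\varepsilon$-accurate solution survives about $n\varepsilon$ updates. At the statistical accuracy $\varepsilon=1/\sqrt n$, retraining costs about $n$ queries, or $\sqrt n$ per update. Mavrothalassitis et al. (2024) improve on retraining for insertions of smooth, strongly convex losses. To our knowledge the general convex case has remained open, even for insertions alone.

We approach it through the principle behind the Hierarchical Speculative Decoding of Mohri et al. (2025). There, sequential work is left to a cheap drafter, while each costlier level processes a whole batch in one pass and is called less often. We apply this principle to linear lower models of the risk. Coarse models are expensive to verify but stay valid for many updates. Fine models expire quickly but are cheap to verify against the preceding level. The two effects cancel, so all levels have the same amortized cost bound.

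Our contributions are the following.

1. **Algorithm.** Section 2 presents HDV and bounds its cost. At $\varepsilon=1/\sqrt n$, the cost per update falls from $\sqrt n$ to polylogarithmic for smooth losses, and to $\tilde O(\sqrt d)$ for Lipschitz losses.
2. **Optimality.** Section 3 proves lower bounds that use only oblivious insertions. For $\varepsilon\ge1/n$ and at least logarithmic dimension, they determine the complexity up to logarithms, with one exception: Lipschitz losses with $(n\varepsilon)^2<d<1/\varepsilon^2$. We leave this range open. It is empty when $\varepsilon\ge1/\sqrt n$.

## Related Work

**Changing datasets.** The closest work is that of Mavrothalassitis et al. (2024). They minimize every prefix of a smooth, strongly convex sum with $\tilde O(n/\varepsilon^{1/3}+1/\sqrt\varepsilon)$ queries, and prove a lower bound for a restricted class of methods. Dynamic algorithms exist for specific losses (Cauwenberghs and Poggio, 2000; Jiang et al., 2023). Machine unlearning (Neel et al., 2021; Ullah and Arora, 2023) also requires that deleted data leave no trace, which we do not guarantee.

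**Static finite sums.** Smooth sums can be minimized with $\tilde O(n+1/\varepsilon)$ queries (Allen-Zhu and Yuan, 2016). For Lipschitz sums, the best subgradient bounds we know are $O(1/\varepsilon^2)$ by stochastic gradient descent and $\tilde O(nd)$ by cutting planes (Nemirovski and Yudin, 1983). A stronger proximal oracle gives $\tilde O(n+\sqrt n/\varepsilon)$ (Woodworth and Srebro, 2016).

**Hierarchical estimators and online learning.** Our gradient estimator combines control variates (Johnson and Zhang, 2013), per-example anchors (Defazio et al., 2014) and nested corrections (Giles, 2008; Zhou et al., 2018). The nonsmooth drafter runs exponential weights on a surrogate loss, as in van Erven and Koolen (2016). Regret of order $\sqrt d$ is known in online inverse optimization (Sakaue, 2026a; Gupta et al., 2026), and Sakaue (2026b) studies related small-loss bounds. We do not claim that phenomenon as new, and we prove the form that we need.

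## 1 Background

Let $W$ be a compact convex subset of the Euclidean unit ball in $\mathbb R^d$. A *Lipschitz loss* is a convex function $f$ on $W$ with a fixed oracle. A query at $w\in W$ returns a *tangent*: an affine function $\ell\le f$ with $\ell(w)=f(w)$ and $\|\nabla\ell\|\le1$. Thus $0\le f-\ell\le4$ on $W$. A loss is *smooth* if, in addition, it is convex on $\mathbb R^d$ with a 1-Lipschitz gradient, which the oracle returns.

Given losses $f_1,\dots,f_n$, let $\ell_{i,w}$ be the tangent of $f_i$ at $w$, and set
$$F=\frac1n\sum_i f_i,\qquad \Delta(u)=F(u)-\min_W F .$$

An *update* replaces one $f_i$ by another loss. Both the outgoing and the incoming loss may be queried during the update. An insertion replaces a zero loss, and a deletion creates one. Since $\Delta(u)=\max_{u'}(F(u)-F(u'))$, an update changes $\Delta(u)$ by at most $4/n$.

**Definition 1.1 (Dynamic risk minimization).** Fix $\varepsilon,\beta\in(0,1/2)$. After preprocessing and after each update, the algorithm outputs a point $w\in W$. Each output must satisfy $\Delta(w)\le\varepsilon$ with probability at least $1-\beta$. An update costs one unit plus its number of queries. The *amortized cost* is at most $U$ if, for every $t$, the first $t$ updates cost at most $tU$.

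Computation between queries is free. An *adaptive* adversary sees the algorithm's state and all its past coins. The notation $\tilde O,\tilde\Theta$ hides powers of $\ln(nd/(\varepsilon\beta))$. Throughout,
$$\lambda=1\ \text{ (smooth)},\qquad \lambda=\min\{\sqrt d,\,1/\varepsilon\}\ \text{ (Lipschitz)}.$$

## 2 Hierarchical Drafting and Verification

### 2.1 Motivation

Choose one tangent of each loss and average them. The result is an affine model $M\le F$. If two such models are both within $\delta$ of $F$ at a point, then their tangents differ there by $O(\delta)$ on average, because all the individual gaps are nonnegative. The difference of two good models can therefore be estimated from a small batch, even without smoothness.

Estimating this difference to accuracy $\varepsilon$, uniformly over near-minimizers, takes about $\lambda\delta/\varepsilon^2$ queries. A model of quality $\delta$ survives about $n\delta$ updates. The ratio $\lambda/(n\varepsilon^2)$ does not depend on $\delta$, so we can afford one model at every dyadic scale.

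### 2.2 Preliminaries

Define the *size* of an affine function $h$ at $u\in W$ by
$$|h|_u=|h(u)|\ \text{ (Lipschitz)},\qquad |h|_u=|h(u)|+\|\nabla h\|^2\ \text{ (smooth)}.$$
A smooth loss satisfies $\|\nabla f(u)-\nabla\ell\|^2\le2(f-\ell)(u)$ for every tangent $\ell$ (Nesterov, 2004, Theorem 2.1.5). Hence any two of its tangents satisfy
$$\|\nabla\ell-\nabla\ell'\|^2\le4(f-\ell)(u)+4(f-\ell')(u).\tag{1}$$
In both cases it follows that
$$|\ell-\ell'|_u\le5(f-\ell)(u)+5(f-\ell')(u).\tag{2}$$

The next two lemmas are proved in Appendix B. In both, $c\in(0,1]$ is fixed, $L\ge\ln(8m/\beta')$, and $\mathbb E_t$ conditions on the history before step $t$. For a large universal constant $C_1$, put
$$\Lambda=C_1L\ \text{ (smooth)},\qquad \Lambda=C_1\sqrt d\,L^{5/2}\ \text{ (Lipschitz)}.$$

**Lemma 2.1 (Verification).** *Let $h_1,\dots,h_m$ be adapted random affine functions with $\|\nabla h_t\|\le2$ and $|h_t|\le4$ on $W$. With probability at least $1-\beta'$, for all $u\in W$,*
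$$\Big|\sum_t\big(h_t(u)-\mathbb E_th_t(u)\big)\Big|\le c\sum_t\mathbb E_t|h_t|_u+\frac\Lambda c .$$

**Lemma 2.2 (Drafting).** *Fix a vector $y$ with $\|y\|\le L$. There is an online rule that chooses $w_t\in W$ from $y,g_1,\dots,g_{t-1}$ and has the following property. Let $g_1,\dots,g_m$ be adapted with $\|g_t\|\le2$, and put $h_t(u)=\langle g_t,w_t-u\rangle$. With probability at least $1-\beta'$, for all $u\in W$,*
$$\sum_t\langle\mathbb E_tg_t+y,\,w_t-u\rangle\le c\sum_t\Big(\mathbb E_t|h_t|_u+|\langle y,w_t-u\rangle|\Big)+\frac\Lambda c .$$

### 2.3 Main algorithm

Let $K=\lceil\log_2(8/\varepsilon)\rceil$, $\delta_j=4\cdot2^{-j}$ and $\beta'=\beta/(3K)$. Take $L=C\ln(n/(\varepsilon\beta))$ for a large constant $C$, and $C_0=10^6$. We first dispose of two cases.

* If the losses are Lipschitz and $d>1/\varepsilon^2$, HDV reruns projected stochastic gradient descent every $\lceil n\varepsilon/8\rceil$ updates. A run of $O(L/\varepsilon^2)$ queries is $\varepsilon/2$-accurate with probability $1-\beta$ (Nemirovski et al., 2009). The drift between runs is at most $\varepsilon/2$.
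* Otherwise, if $n<C_0\Lambda/\delta_K$, HDV treats each loss as $\lceil C_0\Lambda/(n\delta_K)\rceil$ copies and updates the copies one by one.

We may therefore assume $n\ge C_0\Lambda/\delta_K$. Set
$$T_j=\lceil C_0\Lambda/\delta_j\rceil,\qquad m_j=\lceil C_0\Lambda K^2\delta_j/\delta_K^2\rceil,$$
and let $N_j$ be the largest power of two that is at most $n\delta_j/4$. For large $C$, we have $L\ge4K+1$, and $L$ meets the condition of Section 2.2 for every $m\le\max_j\{n,T_j,m_j\}$.

Level $j$ assigns each index $i$ an anchor $a_j(i)\in W$. Let $\ell_i^j$ be the tangent of the *current* $f_i$ at $a_j(i)$, and let
$$M_j=\frac1n\sum_i\ell_i^j,\qquad \ell_i^{-1}=0.$$
The algorithm need not know $M_j$. It stores only an estimate $q_j$ of $\nabla(M_j-M_{j-1})$.

> **Algorithm 1: Hierarchical Drafting and Verification (HDV)**
>
> **Build**$(j)$:
> 1. *Draft.* Set $y=q_0+\dots+q_{j-1}$. For $t=1,\dots,T_j$, take $w_t$ from the rule of Lemma 2.2 with $c=1/1710$, draw $i$ uniformly, and set $g_t=\nabla(\ell_{i,w_t}-\ell_i^{j-1})$. Let $\bar w_j$ be the average of the $w_t$.
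> 2. *Anchor.* Draw each $a_j(i)$ independently and uniformly from $w_1,\dots,w_{T_j}$. This makes no queries.
> 3. *Verify.* Let $q_j$ be the average of $\nabla(\ell_i^j-\ell_i^{j-1})$ over $m_j$ independent uniform indices, or over all indices if $m_j\ge n$.
> 4. If $j<K$, call Build$(j+1)$.
>
> **Preprocess:** Set all $a_0(i)$ to one point of $W$ and compute $q_0=\nabla M_0$ exactly. Call Build$(1)$ and output $\bar w_K$.
>
> **Update** number $t$, replacing $f_i$:
> 1. Query the old and the new loss at $a_0(i),\dots,a_K(i)$. Add to each $q_j$ the exact change in $\frac1n\nabla(\ell_i^j-\ell_i^{j-1})$.
> 2. If $N_j$ divides $t$ for some $j\ge1$, call Build$(j)$ for the least such $j$.
> 3. Output $\bar w_K$.

The following theorem is proved in Appendix A.1.

**Theorem 2.3 (Correctness of HDV).** *Against any adaptive adversary, each output of HDV satisfies $\Delta\le\varepsilon$ with probability at least $1-\beta$.*

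### 2.4 Cost analysis

**Theorem 2.4.** *HDV uses $\tilde O(n+\lambda/\varepsilon)$ preprocessing queries and has amortized cost*
$$\tilde O\Big(1+\frac{\lambda}{n\varepsilon^2}\Big).$$

*Proof.* When $d>1/\varepsilon^2$ and the losses are Lipschitz, the two costs are $O(L/\varepsilon^2)$ and $O(1+L/(n\varepsilon^3))$, as claimed. In all other cases $\Lambda=\tilde O(\lambda)$.

Building level $j$ takes at most $2T_j+2\min\{n,m_j\}$ queries, so preprocessing takes $O(Kn+\Lambda/\varepsilon)$. Since $T_j\le m_j$, a build also takes $O(\Lambda K^2\delta_j/\varepsilon^2)$ queries. Level $j$ is rebuilt once every $N_j\ge n\delta_j/8$ updates. Summing over levels and adding the first step of Update gives amortized cost $O(K+\Lambda K^3/(n\varepsilon^2))$.

With $r=O(1+\Lambda/(n\varepsilon))$ copies of each loss, these bounds become $O(Krn+\Lambda/\varepsilon)$ and $O(rK+\Lambda K^3/(n\varepsilon^2))$. ∎

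**Corollary 2.5.** *A fixed average of $n$ Lipschitz convex losses can be minimized to accuracy $\varepsilon$ with $\tilde O(n+\sqrt d/\varepsilon)$ subgradient queries.*

### 2.5 Motivating example

Table 1 compares HDV with periodic retraining by the static subgradient methods listed above.

| Losses | Periodic retraining | HDV | Retraining, $\varepsilon=n^{-1/2}$ | HDV, $\varepsilon=n^{-1/2}$ |
|---|---|---|---|---|
| Smooth | $\min\{\frac1\varepsilon,\frac1{n\varepsilon^3}\}$ | $\frac1{n\varepsilon^2}$ | $\sqrt n$ | $1$ |
| Lipschitz | $\min\{\frac d\varepsilon,\frac1{n\varepsilon^3}\}$ | $\frac{\min\{\sqrt d,1/\varepsilon\}}{n\varepsilon^2}$ | $\sqrt n$ | $\sqrt{\min\{d,n\}}$ |

*Table 1: Amortized cost for $\varepsilon\ge1/n$, omitting logarithms and the additive unit.*

The static bound also gives a polynomial gain. For $d=n^{2/3}$ and $\varepsilon=n^{-2/3}$, it is $\tilde O(n)$. The bounds for stochastic gradient descent, cutting planes and proximal oracles are of order $n^{4/3}$, $n^{5/3}$ and $n^{7/6}$.

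## 3 Optimality of the Hierarchy

We now show that no other use of the oracle does much better. The idea is to hide penalties in regions that the algorithm cannot locate until an update points to them.

### 3.1 A hard sequence of insertions

Suppose the algorithm makes at most $Q$ queries in total, preprocessing included, on every input with at most $n/2$ updates. Put $d'=d/\ln(Qnd)$. Assume that $d'$ exceeds a large constant and that $1/n\le\varepsilon\le2^{-19}$.

Let $W$ be the unit ball and $p=\lfloor d/2\rfloor$. Write $w=(x,z)\in\mathbb R^p\times\mathbb R^p$, ignoring a spare coordinate. There are $R=\lfloor2^{-19}/\varepsilon\rfloor$ phases with $k$ hinges each. Draw $\mu_r$ and $g_{r,l}$, for $r\le R$ and $l\le k$, independently and uniformly from $\{\pm p^{-1/2}\}^p$. With $\theta=1/(32\sqrt k)$, define
$$\rho_{r,l}(x,z)=\tfrac12\Big[16\theta\big(\langle\mu_r,x\rangle-\tfrac18\big)-\langle g_{r,l},z\rangle\Big]_+ .$$

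Each hinge is held by a set $S_{r,l}$ among the first $\lceil n/2\rceil$ losses. Let $s=\lceil2^{15}n\varepsilon/\sqrt k\rceil$ and let $c_1$ be a small constant. We use three variants.

| Variant | $k$ | Holder sets | Loss |
|---|---|---|---|
| Smooth | $1$ | uniformly random disjoint $s$-sets | square of its hinge |
| Sparse | $\lfloor\min\{c_1d',R^2,(n\varepsilon)^2\}\rfloor$ | uniformly random disjoint $s$-sets within each phase, independent across phases | maximum of its hinges |
| Dense | $\lfloor\min\{c_1d',R^2\}\rfloor$ | all $\lceil n/2\rceil$ losses | maximum of its hinges |

A loss that holds no hinge is zero. For a maximum, the oracle returns the first maximizing affine piece in a fixed order, with the zero function first. The slope of a hinge has squared norm at most $5/16$, so all losses belong to the intended class.

Phase $r$ inserts $\tau=\lceil32n\varepsilon\rceil$ copies of $-(16n\varepsilon/\tau)\langle\mu_r-\mu_{r-1},x\rangle$ into unused positions of the second half, where $\mu_0=0$. These losses have slope at most 1, and $R\tau\le\lfloor n/2\rfloor$. After phase $r$,
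$$F(w)=-16\varepsilon\langle\mu_r,x\rangle+\frac1n\sum_{i\le\lceil n/2\rceil}f_i(w).\tag{3}$$

**Theorem 3.1.** *Under these assumptions, suppose each output is $\varepsilon$-accurate with probability at least $2/3$. The expected number of queries made after preprocessing is*

* *$\Omega(1/\varepsilon^2)$ on the smooth variant;*
* *$\Omega(\min\{\sqrt{d'},1/\varepsilon,n\varepsilon\}/\varepsilon^2)$ on the sparse variant;*
* *$\Omega(\min\{d',1/\varepsilon^2\}/\varepsilon)$ on the dense variant.*

The proof compares the real execution with executions in which hinges are removed. It appears in Appendix A.2.

### 3.2 Query complexity

**Theorem 3.2.** *Consider algorithms whose preprocessing is bounded by a fixed polynomial in $n$ and $d$, large enough to allow HDV. Let $\beta=1/3$, $1/n\le\varepsilon\le2^{-19}$ and $d\ge C\ln(nd)$, where $C$ depends on the polynomial. For Lipschitz losses, assume also that $d\le(n\varepsilon)^2$ or $d\ge1/\varepsilon^2$. The optimal amortized cost is*
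$$\tilde\Theta\Big(1+\frac\lambda{n\varepsilon^2}\Big),$$
*both for adaptive updates and for oblivious insertions.*

*Proof.* Theorems 2.3 and 2.4 give the upper bound. For the lower bound we may assume that the amortized cost is polynomial, so $Q$ is polynomial and $d'=\tilde\Omega(d)$. Divide the bounds of Theorem 3.1 by the number of updates, which is at most $n/2$. For Lipschitz losses, use the sparse variant if $d\le(n\varepsilon)^2$ and the dense variant if $d\ge1/\varepsilon^2$. ∎

In the *continual* problem of Mavrothalassitis et al. (2024), $n$ losses arrive in order, and an $\varepsilon$-minimizer of every prefix average is required. We again charge one unit per arrival.

**Corollary 3.3.** *Convex continual minimization can be solved at total cost $\tilde O(n+\lambda/\varepsilon^2)$. This is optimal up to logarithms when $\varepsilon\le2^{-19}$, $n\ge\lambda/\varepsilon$ and $d\ge C\ln(nd)$.*

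*Proof.* For each power of two $n'$, serve the prefixes of length in $(n'/2,n']$ by HDV with $n'$ positions, zero padding and accuracy $\varepsilon/2$. This costs $\tilde O(n'+\lambda/\varepsilon^2)$.

For the lower bound we may assume $Q\le\varepsilon^{-3}\le n^3$. Present the first $\lceil n/2\rceil$ losses of the smooth or sparse variant, followed by its insertions. An $\varepsilon$-minimizer of a prefix average is also an $\varepsilon$-minimizer of (3), so Theorem 3.1 applies. ∎

## 4 Conclusion

A hierarchy of linear models keeps a convex risk minimizer current at a polynomially smaller cost than periodic retraining. In the range of Theorem 3.2, its cost is optimal up to logarithms, and adaptive replacements are no harder than oblivious insertions.

We have not determined the complexity for $\varepsilon<1/n$, for sublogarithmic dimension, or for Lipschitz losses with $(n\varepsilon)^2<d<1/\varepsilon^2$. Running time is another question. The smooth drafter takes one projected gradient step per iteration, but the nonsmooth drafter computes the mean of a log-concave density. A cheaper rule would make the latter more practical.

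## Appendix A Proofs

### A.1 Proof of Theorem 2.3

Let $e_j=q_j-\nabla(M_j-M_{j-1})$ for $j\ge1$. Call a build of level $j$ *successful* if, at that moment, for all $u,u'\in W$,
$$\Delta(\bar w_j)\le\delta_j,\qquad (F-M_j)(u)\le3(\delta_j+\Delta(u)),\tag{4}$$
$$|\langle e_j,u-u'\rangle|\le\frac{\delta_K}{15K\delta_j}\big(\delta_j+\Delta(u)+\Delta(u')\big).\tag{5}$$

**Persistence.** Rebuilding level $j-1$ also rebuilds level $j$, and updates adjust $q_j$ exactly. Thus $e_j$ is constant between builds of level $j$, with $\|e_j\|\le4$, and $q_0$ is always exact.

Whenever level $j$ is used, fewer than $n\delta_j/4$ updates have occurred since its build. They change each of $\Delta(u)$ and $(F-M_j)(u)$ by at most $\delta_j$. Whatever the adversary does, a successful level therefore satisfies
$$\Delta(\bar w_j)\le2\delta_j,\qquad(F-M_j)(u)\le7(\delta_j+\Delta(u)),\tag{6}$$
$$|\langle e_j,u-u'\rangle|\le\frac1{5K}\big(\delta_K+\Delta(u)+\Delta(u')\big).\tag{7}$$
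Level 0 always satisfies the second inequality of (6).

Now condition on the past, and assume that the latest builds of levels $1,\dots,j-1$ were successful. We show that a build of level $j$ succeeds with probability at least $1-3\beta'$. Write
$$\delta=\delta_j,\qquad D_i=f_i-\ell_i^{j-1},\qquad D=F-M_{j-1},\qquad e=y-\nabla M_{j-1}=\sum_{1\le k<j}e_k .$$
Then $\|y\|\le1+4K\le L$. By (6) and (7),
$$0\le D(u)\le14(\delta+\Delta(u)),\qquad|\langle e,u-u'\rangle|\le\tfrac15\big(\delta+\Delta(u)+\Delta(u')\big).\tag{8}$$

**Draft.** Let $B_{i,t}=f_i-\ell_{i,w_t}\ge0$ and $B_t=\frac1n\sum_iB_{i,t}$. Let $\bar B$ and $\bar\Delta$ be the averages over $t$ of $B_t$ and $\Delta(w_t)$. For $u\in W$, put $Z=\delta+\bar\Delta+\Delta(u)$.

If step $t$ draws index $i$, then
$$h_t(u)=D_i(w_t)-D_i(u)+B_{i,t}(u).$$
Using (1) in the smooth case, we get $\mathbb E_t|h_t|_u\le D(w_t)+5D(u)+5B_t(u)$. By (8), its average over $t$ is at most $84Z+5\bar B(u)$.

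Since $M_{j-1}=F-D$,
$$|\langle y,w_t-u\rangle|\le\Delta(w_t)+\Delta(u)+D(w_t)+D(u)+|\langle e,w_t-u\rangle|,$$
and the average of the right side is at most $30Z$. Finally,
$$\langle\mathbb E_tg_t+y,w_t-u\rangle=\Delta(w_t)-\Delta(u)+B_t(u)+\langle e,w_t-u\rangle .$$

Apply Lemma 2.2 and divide by $T_j$. With probability at least $1-\beta'$, for all $u$,
$$\bar\Delta-\Delta(u)+\bar B(u)-\frac Z5\le\frac{114Z+5\bar B(u)}{1710}+\frac{1710\Lambda}{T_j}\le\frac{2Z}{15}+\frac{\bar B(u)}3 .$$
Rearranging gives
$$\bar\Delta+\bar B(u)\le\delta/2+2\Delta(u).\tag{9}$$
Taking $u$ to be a minimizer and using convexity proves the first part of (4).

**Anchor.** Given the draft, the functions $h_i=\ell_i^j-\ell_i^{j-1}$ are independent. Their average is $M_j-M_{j-1}$, whose expectation is $F-\bar B-M_{j-1}$. By (2), (8) and (9), their average expected size at $u$ is at most
$$5\big(\bar B(u)+D(u)\big)\le80(\delta+\Delta(u)).$$
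Apply Lemma 2.1 with $c=1/80$. With probability at least $1-\beta'$, for all $u$,
$$(F-M_j)(u)\le\bar B(u)+\delta+\Delta(u)+80\Lambda/n\le2\delta+3\Delta(u).$$
This proves the second part of (4).

**Verify.** If $m_j\ge n$, then $e_j=0$. Otherwise, condition on the anchors. By (2), (4) and (8), a sampled function $\ell_i^j-\ell_i^{j-1}$ has expected size at most $85(\delta+\Delta(u))$.

Apply Lemma 2.1 with $c=\delta_K/(5100K\delta)$, noting that $\Lambda/(cm_j)\le85c\delta$. With probability at least $1-\beta'$, the sample average differs from $M_j-M_{j-1}$ by at most $170c(\delta+\Delta(u))$ at every $u$. This difference is affine with slope $e_j$. Subtracting its values at $u$ and $u'$ gives (5).

**Conclusion.** Fix a time $t$. The latest builds of levels $1,\dots,K$ occur at deterministic times, in this order, and each uses the preceding ones. All succeed with probability at least $1-3K\beta'=1-\beta$. Then (6) gives $\Delta(\bar w_K)\le2\delta_K\le\varepsilon$. ∎

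### A.2 Proof of Theorem 3.1

Hiding random directions is a standard device in oracle lower bounds; see Woodworth and Srebro (2016).

Fix a phase $r$. Let $X_r$ count the queries from its first update through the output after its last update. Using the same coins as the real run, define the *null run* by removing all hinges of phase $r$, and the *$l$-null run* by removing only $\rho_{r,l}$.

Call $(x,z)$ *blind to phase $r$* if $|\langle\mu_r,x\rangle|\le1/16$ and $|\langle g_{r,l},z\rangle|\le\theta$ for all $l$. All hinges of that phase vanish at such a point. By Hoeffding's inequality, a point of $W$ that is independent of these vectors violates any one condition with probability at most
$$\zeta=2e^{-p/(2048k)}.$$

Consider three events.

**(a)** *All queries of the null run before phase $r$ are blind to phase $r$.* These queries are independent of the phase's vectors, so this fails with probability at most $Q(k+1)\zeta$. On this event all the runs agree until phase $r$ begins.

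**(b)** *The point $w^\circ=\big(\mu_r/2,\ \sum_lg_{r,l}/\sqrt{2k}\big)$ lies in $W$, and every hinge vanishes there.* Hoeffding's inequality gives $\langle g_{r,l},\sum_{l'}g_{r,l'}\rangle\in[\frac12,\frac32]$ for all $l$, except with probability $2ke^{-p/(8k)}\le k\zeta$. Then $\|w^\circ\|^2\le\frac14+\frac34$. The hinges of phase $r$ vanish because $1/(2\sqrt{2k})>6\theta$. The point is blind to every other phase, except with probability $R(k+1)\zeta$.

**(c)** *For each $l$, the output of the $l$-null run after phase $r$ satisfies $\langle g_{r,l},z\rangle\le\theta$.* That run is independent of $g_{r,l}$, so this fails with probability at most $k\zeta$.

Since $k\le c_1d'$, all three events hold with probability at least $0.99$ when $c_1$ is small enough.

On (b), equation (3) gives $\min F\le-8\varepsilon$. An $\varepsilon$-accurate output therefore has $F\le-7\varepsilon$. It must satisfy $\langle\mu_r,x\rangle>3/8$, and its *penalty*, the second term of (3), must be at most $9\varepsilon$. For such an output,
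$$\langle g_{r,l},z\rangle\le\theta\quad\Longrightarrow\quad\rho_{r,l}(x,z)\ge\theta.\tag{10}$$

**Smooth and sparse variants.** Here $s\le2^{16}n\varepsilon/\sqrt k$. Hence $ks\le n/8$, and in the smooth variant $Rs\le n/8$. Conditional on all other randomness, $S_{r,l}$ is thus a uniform $s$-subset of at least $n/4$ indices. That other randomness determines the $l$-null run.

Let $N=\lfloor n/(100s)\rfloor$. Call $l$ *touched* if one of the first $N$ queries of the $l$-null run in phase $r$ goes to $S_{r,l}$. This has probability at most $4Ns/n\le1/25$. By Markov's inequality, at least half of the indices $l$ are untouched, except with probability $2/25$.

Suppose this holds, together with (a)–(c) and $X_r\le N$. For each untouched $l$, induction on the queries shows that the real and $l$-null runs agree through the phase's last output. If that output were accurate, (10) would force a penalty of at least $ks\theta/(2n)$ in the sparse variant, and at least $s\theta^2/n$ in the smooth variant. Both are at least $32\varepsilon$, a contradiction. Therefore
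$$\Pr(X_r\le N)\le\tfrac13+\tfrac2{25}+\tfrac1{100}<\tfrac12,\qquad \mathbb EX_r\ge\frac n{200s}=\Omega(\sqrt k/\varepsilon).$$

**Dense variant.** Suppose (a)–(c) hold and $X_r<k$. No hinge of phase $r$ is returned before the phase, and each query returns at most one. So some $\rho_{r,l}$ has not been returned by the end of the phase. Removing it changes no answer, so the real and $l$-null outputs agree. By (10), an accurate output would have penalty at least $\theta/2>9\varepsilon$. Thus $\Pr(X_r<k)<1/2$ and $\mathbb EX_r\ge k/2$.

Summing over the $R=\Omega(1/\varepsilon)$ phases proves all three bounds. ∎

## Appendix B Section 2 Details

We use a standard PAC-Bayes inequality (cf. Seldin et al., 2012). Let $Z_t(\omega)$ be adapted with $|Z_t|\le b$, let $0<\eta\le1/b$, and let $P$ be a fixed distribution on the parameter $\omega$. With probability at least $1-\alpha$, every distribution $\pi$ satisfies
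$$\mathbb E_{\pi}\sum_t(Z_t-\mathbb E_tZ_t)\le\eta\,\mathbb E_\pi\sum_t\mathbb E_tZ_t^2+\frac{\mathrm{KL}(\pi\|P)+\ln(1/\alpha)}\eta.\tag{11}$$
Indeed, $e^x\le1+x+x^2$ for $|x|\le1$, so $\exp\sum_t(\eta Z_t-\eta\mathbb E_tZ_t-\eta^2\mathbb E_tZ_t^2)$ has mean at most 1. Apply Markov's inequality to its $P$-average, and then the variational formula for KL. If there is no parameter, the KL term is zero.

Below, $\beta'$ is divided among $O(L)$ applications of (11), so $\ln(1/\alpha)=O(L)$.

### B.1 Proof of Lemma 2.1

**Smooth case.** We use the regret-to-concentration argument of Rakhlin and Sridharan (2017). Let $H_t=(h_t(0),\nabla h_t)\in\mathbb R^{d+1}$ and $Y_t=H_t-\mathbb E_tH_t$. Then $\|Y_t\|\le14$, and for every $u\in W$,
$$\|H_t\|^2\le2h_t(u)^2+3\|\nabla h_t\|^2\le8|h_t|_u .$$
Online gradient ascent on the unit ball, with step $\eta=c/24$, gives predictable vectors $v_t$ such that
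$$\Big\|\sum_tY_t\Big\|\le\sum_t\langle Y_t,v_t\rangle+\frac\eta2\sum_t\|Y_t\|^2+\frac1{2\eta}.$$
Put $V=\sum_t\mathbb E_t\|Y_t\|^2$. By (11), the first sum on the right is at most $\eta V+O(L/\eta)$, and $\sum_t\|Y_t\|^2\le2V+O(L)$. Hence $\|\sum_tY_t\|\le2\eta V+O(L/c)$. The left side of the lemma is at most $\sqrt2\,\|\sum_tY_t\|$, and $V\le8\sum_t\mathbb E_t|h_t|_u$ for every $u$. This proves the claim.

**Lipschitz case.** We prove a stronger statement. For any fixed 1-Lipschitz function $\psi$ with $\psi(0)=0$, with the required probability, all $u\in W$ satisfy
$$\sum_t\big(\psi(h_t(u))-\mathbb E_t\psi(h_t(u))\big)\le c\sum_t\mathbb E_t|h_t(u)|+O(\sqrt d\,L^{5/2}/c).\tag{12}$$
The lemma follows from $\psi(x)=\pm x$. The proof chains Gaussian perturbations, combining ideas of Langford and Shawe-Taylor (2002) and Audibert and Bousquet (2007).

Let $J=\lceil\log_2(8m)\rceil$. For $0\le k\le J$, put
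$$\gamma_k=8\cdot2^{-k},\qquad\sigma_k=\frac{\gamma_k}{8\sqrt L},\qquad S_k(x)=\operatorname{sign}(x)\,(|x|-\gamma_k)_+ .$$
For $k<J$, let $Z_{t,k}(v,v')$ be
$$\psi\big(S_{k+1}(h_t(v'))\big)-\psi\big(S_k(h_t(v))\big),$$
clipped to $[-2\gamma_k,2\gamma_k]$. Given $u$, draw independent points $u_k\sim\mathcal N(u,\sigma_k^2I)$ and evaluate $Z_{t,k}$ at $(u_k,u_{k+1})$. Write $\mathbb E_\pi$ for the average over these points.

Fix a realization of $h_t$. Except with probability $2(J+1)e^{-2L}\le1/m$, we have $|h_t(u_k)-h_t(u)|\le\gamma_k/2$ for all $k$. On this event:

* No clipping occurs, since the unclipped difference is at most $\gamma_k/4+\gamma_k/2+\gamma_k/2$.
* We have $S_0(h_t(u_0))=0$, so $\sum_kZ_{t,k}$ telescopes to within $3\gamma_J/2\le2/m$ of $\psi(h_t(u))$.
* If $|h_t(u)|\le\gamma_k/4$, then $Z_{t,k}=0$.

Off this event, $|\sum_kZ_{t,k}-\psi(h_t(u))|\le36$. Consequently,
$$\Big|\psi(h_t(u))-\sum_k\mathbb E_\pi Z_{t,k}\Big|\le\frac{38}m,\qquad\mathbb E_\pi Z_{t,k}^2\le16\gamma_k|h_t(u)|+\frac{4\gamma_k^2}m.\tag{13}$$

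Since $\|u\|\le1$ and $\ln(1+x^2)\le x$ for $x\ge0$,
$$\mathrm{KL}\Big(\mathcal N(u,\sigma^2I)\,\Big\|\,\mathcal N\big(0,(\sigma^2+\tfrac1d)I\big)\Big)\le\frac d2\ln\Big(1+\frac1{d\sigma^2}\Big)\le\frac{\sqrt d}{2\sigma}.$$
The pair $(u_k,u_{k+1})$ therefore has divergence at most $12\sqrt{dL}/\gamma_k$ from a product prior that does not depend on $u$.

Apply (11) with $\eta=c/(16J\gamma_k)$ and use the second part of (13). For all $u$,
$$\mathbb E_\pi\sum_t(Z_{t,k}-\mathbb E_tZ_{t,k})\le\frac cJ\sum_t\mathbb E_t|h_t(u)|+O\Big(\frac{J(\sqrt{dL}+\gamma_kL)}c\Big).$$
Sum over $k$ and use the first part of (13). Since $J=O(L)$ and $\sum_k\gamma_k\le16$, this gives (12). ∎

### B.2 Proof of Lemma 2.2

Put $r_t(u)=\langle g_t+y,w_t-u\rangle$. Since $\mathbb E_tr_t-r_t=\mathbb E_th_t-h_t$, Lemma 2.1 with parameter $c/2$ reduces the claim to
$$\sum_tr_t(u)\le\frac c2\sum_t\Big(\mathbb E_t|h_t|_u+|\langle y,w_t-u\rangle|\Big)+O(\Lambda_0/c),\tag{14}$$
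where $\Lambda_0=\Lambda/C_1$. The constant $C_1$ is chosen last, to absorb the universal constants in this appendix.

**Smooth case.** Start at any $w_1\in W$ and use $w_{t+1}=\Pi_W(w_t-\eta(g_t+y))$ with $\eta=c/2$. The projection inequality gives
$$\langle g_t+y,w_{t+1}-u\rangle\le\frac{\|w_t-u\|^2-\|w_{t+1}-u\|^2-\|w_t-w_{t+1}\|^2}{2\eta}.$$
Moreover, $\langle g_t,w_t-w_{t+1}\rangle\le\frac\eta2\|g_t\|^2+\frac1{2\eta}\|w_t-w_{t+1}\|^2$, and the terms $\langle y,w_t-w_{t+1}\rangle$ telescope. Thus
$$\sum_tr_t(u)\le\frac2\eta+\frac\eta2\sum_t\|g_t\|^2+2L.$$
By (11), $\sum_t\|g_t\|^2\le2\sum_t\mathbb E_t\|g_t\|^2+O(L)$, which proves (14).

**Lipschitz case.** A centered log-concave real variable $X$ with standard deviation $\sigma>0$ has density at most $1/\sigma$ and satisfies $\Pr(|X|>t\sigma)\le e^{1-t}$ (Lovász and Vempala, 2007). Hence, for a universal $c_0\in(0,1]$,
$$\mathbb E|X|\ge c_0\sigma,\qquad\mathbb E\big[X^2e^{c_0|X|/\sigma}\big]\le\sigma^2/c_0.$$

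Set $a=c/4$, $G=L+2$ and $\eta=ac_0^2\sqrt d/(4G)$. Let $\Phi_t=\sum_{t'<t}(r_{t'}-a|r_{t'}|)$, which is concave. The rule chooses $w_t$ as the mean of the density
$$\nu_t(u)=\frac1{I_t}\exp\Big(-\frac d2\|u\|^2+\eta\Phi_t(u)\Big)\quad\text{on }W,$$
where $I_t$ normalizes and volume is taken in the affine hull of $W$.

Under $\nu_t$, the variable $X=r_t(u)$ is centered and log-concave. The density is $d$-strongly log-concave, so the variance of $X$ is $\sigma^2\le G^2/d$ (Brascamp and Lieb, 1976). Thus $\eta\sigma\le ac_0^2/4$. Using $e^x\le1+x+x^2e^{|x|}$,
$$\frac{I_{t+1}}{I_t}=\mathbb Ee^{\eta(X-a|X|)}\le1-\eta ac_0\sigma+\frac{4\eta^2\sigma^2}{c_0}\le1.$$
This is also true when $\sigma=0$. Hence $I_{m+1}\le I_1\le\operatorname{vol}(W)$.

The function $\Phi_{m+1}$ is $2Gm$-Lipschitz. It is therefore at least $\Phi_{m+1}(u)-4G$ on the set $(1-\frac1m)u+\frac1mW$, whose volume is at least $m^{-d}\operatorname{vol}(W)$. Comparing with the bound on $I_{m+1}$ gives, for all $u\in W$,
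$$\Phi_{m+1}(u)\le4G+\frac{d(\ln m+1/2)}\eta=O(\sqrt d\,L^2/c).$$
It follows that
$$\sum_tr_t(u)\le\frac c4\sum_t\big(|h_t(u)|+|\langle y,w_t-u\rangle|\big)+O(\sqrt d\,L^2/c).$$
Finally, (12) with $\psi(x)=|x|$ and parameter 1 gives $\sum_t|h_t(u)|\le2\sum_t\mathbb E_t|h_t(u)|+O(\Lambda_0)$ for all $u$. This proves (14). ∎
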